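# Peakedness Beyond Symmetric Sets under Rerandomization in $2^K$ Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ding and Rubin showed that rerandomization in a $2^K$ factorial experiment does not lower the asymptotic probability that the estimation error lies in a symmetric convex set. Events such as selecting the best treatment combination are convex but not symmetric. We study how far symmetry can be removed, with the numbers of factors and covariates and the balance thresholds fixed. For the Mahalanobis criterion, we find the exact smallest probability under rerandomization of a convex event with a given probability under complete randomization. For all quadratic-form criteria and all criteria with two tiers, rerandomization does not harm any convex event of probability at least $1/2$. This rests on a Gaussian correlation inequality in which one set is neither symmetric nor centered. The constant is optimal: when $K\ge 2$, rerandomization can take the probability of correct selection from any positive value below $1/2$ to nearly zero. For general symmetric convex criteria, including three or more tiers, we prove the weaker result that an error probability $\alpha$ rises to at most $\alpha+O\{\alpha^2\log(1/\alpha)\}$.

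## 1. Introduction

Factorial experiments serve both to estimate effects and to choose among treatment combinations. For the second purpose, a classical measure of performance is the probability of correct selection (Bechhofer, 1954). Chance imbalance of covariates in the completely randomized factorial experiment (CRFE) affects both tasks. Rerandomization removes the badly balanced allocations (Morgan and Rubin, 2012; Branson, Dasgupta and Rubin, 2016). Its balance criterion can be a Mahalanobis distance, several such distances arranged in tiers, or a general quadratic form (Schindl and Branson, 2024; Han and Deng, 2026).

Li, Ding and Rubin (2020), hereafter LDR, derived the joint asymptotic distribution of the factorial effect estimators under the first two kinds of criteria. They proved that it is more *peaked* than under the CRFE in the sense of Sherman (1955): no symmetric convex set loses probability. Royen's (2014) Gaussian correlation inequality gives the same conclusion for every symmetric convex criterion. An inequality of Hargé (2004) shows that no convex loss gains in expectation.

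These results do not settle whether rerandomization helps to select the best combination, to rank the combinations, or to get the signs of the effects right. Each of these events says that the estimation error lies in a convex set $\mathcal K$, which is usually not symmetric. Applying peakedness to $\mathcal K\cap(-\mathcal K)$ shows only that the error probability at most doubles.

We obtain three lower bounds and an example. First, under the Mahalanobis criterion, half-spaces are the least favorable convex sets at every probability level. This gives an exact bound in terms of the extreme canonical correlations between the estimators and the covariate imbalance. Second, under quadratic-form criteria and criteria with two tiers, peakedness extends to all convex sets of probability at least $1/2$. Third, under any symmetric convex criterion, the factor of two above can be replaced by a factor that tends to one for small error probabilities. The example shows that $1/2$ cannot be lowered, even for correct selection with equal group sizes and one covariate.

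Section 2 sets up the notation. Section 3 treats the Mahalanobis criterion. Section 4 treats weights and tiers, and relates our inequality to earlier Gaussian correlation inequalities. Section 5 gives the selection example, and Section 6 states what remains open. The Supplementary Material following the references contains the proofs.

## 2. Notation for a rerandomized $2^K$ factorial experiment

### 2.1. Potential outcomes and estimators

There are $n$ units, $Q=2^K$ treatment combinations and $F=Q-1$ factorial effects. Unit $i$ has fixed potential outcomes $Y_i(1),\dots,Y_i(Q)$ and covariates $x_i\in\mathbb R^L$. Let $b_q\in\{-1,1\}^F$ list the signs of combination $q$ in the factorial contrasts. The CRFE chooses uniformly among the allocations with group sizes $n_1,\dots,n_Q$. With population means $\bar Y(q)$ and observed group means $\hat Y(q)$ and $\hat x(q)$, the effects, their estimators and the covariate imbalance are
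$$
\tau=\frac2Q\sum_q b_q\bar Y(q),\qquad \hat\tau=\frac2Q\sum_q b_q\hat Y(q),\qquad \hat\tau_x=\frac2Q\sum_q b_q\otimes\hat x(q).
$$
We use LDR's regularity condition, together with nonsingularity.

**Condition 1.** As $n\to\infty$ with $K$ and $L$ fixed:

1. each $n_q/n$ has a positive limit;
2. the finite population covariance matrix of the potential outcomes and covariates converges, and its covariate block has a nonsingular limit;
3. the largest squared deviation of each of these variables from its mean is $o(n)$;
4. $V=\lim n\operatorname{Cov}(\hat\tau)$, computed under the CRFE, is nonsingular.

### 2.2. Balance criteria and asymptotic sampling distributions

Let $D_n\in\mathbb R^{LF}$ be $\sqrt n\,\hat\tau_x$, standardized by a convergent sequence of matrices to have identity covariance under the CRFE. By Proposition 1 and Theorem 1 of LDR, under the CRFE and Condition 1,
$$
\{\sqrt n(\hat\tau-\tau),\,D_n\}\ \Rightarrow\ (T,D),\qquad T=(V^\perp)^{1/2}\varepsilon+BD. \tag{2.1}
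$$
Here $\varepsilon$ and $D$ are independent standard Gaussian vectors, and $V=V^\perp+BB'$.

Rerandomization accepts an allocation if $D_n\in\mathcal A$, where $\mathcal A=-\mathcal A$ is a fixed closed convex set with nonempty interior. With positive thresholds, the main cases are:

- the *Mahalanobis criterion* (ReFM), $\|D_n\|^2\le a$;
- a *quadratic-form criterion*, $D_n'\Lambda D_n\le a$ with $\Lambda$ positive semidefinite;
- a *criterion with $H$ tiers*, $\|D_n[h]\|^2\le a_h$ for disjoint blocks $D_n[1],\dots,D_n[H]$.

LDR's criteria with tiers of factorial effects or covariates take the third form after their orthogonalization.

For $\mathcal K\subset\mathbb R^F$, write
$$
P_0(\mathcal K)=P(T\in\mathcal K),\qquad P_{\mathcal A}(\mathcal K)=P(T\in\mathcal K\mid D\in\mathcal A).
$$
These are the limit laws of $\sqrt n(\hat\tau-\tau)$ under the CRFE and under rerandomization. Both have densities, so the convergence is uniform over convex Borel sets (Ranga Rao, 1962). Our bounds therefore also apply to convex sets that vary with $n$.

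### 2.3. Convex events

Orthogonality of the contrasts gives $\hat Y(q)-\hat Y(k)=(b_q-b_k)'\hat\tau/2$. Suppose that combination 1 is the best, and that we select the combination with the largest observed mean. Apart from ties, the selection is correct exactly when $\sqrt n(\hat\tau-\tau)$ lies in
$$
\mathcal K_n=\big\{t:\ (b_q-b_1)'t/2<\sqrt n\{\bar Y(1)-\bar Y(q)\}\ \text{ for all }q\ne1\big\}.
$$
This polyhedron contains the origin but is not symmetric. Correct ranking and correct signs also correspond to polyhedra.

Below, $\gamma$ and $\varphi$ denote the standard Gaussian measure and density in the dimension at hand, and $\Phi$ is the distribution function of $N\sim\mathcal N(0,1)$.

## 3. Exact lower bound under the Mahalanobis criterion

Let $\eta\sim D_1\mid\|D\|^2\le a$ be independent of $N$, and define
$$
G_\rho(z)=P\big(\sqrt{1-\rho^2}\,N+\rho\,\eta\le z\big),\qquad 0\le\rho\le1 .
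$$
For $z\ge0$, this is nondecreasing in $\rho$ (Li, Ding and Rubin, 2018, Theorem 2; LDR, Corollary 4). By symmetry, it is nonincreasing in $\rho$ for $z\le0$. Let $\pi_{\min}^2$ and $\pi_{\max}^2$ be the extreme eigenvalues of $V^{-1/2}BB'V^{-1/2}$. They are the smallest and largest proportions of variance explained by the covariates among linear combinations of the effect estimators.

**Theorem 1.** *Under ReFM and Condition 1, for every $z\in\mathbb R$,*
$$
\min\{P_{\mathcal A}(\mathcal K):\ \mathcal K\text{ convex},\ P_0(\mathcal K)=\Phi(z)\}=
\begin{cases}G_{\pi_{\min}}(z),&z\ge0,\\[2pt] G_{\pi_{\max}}(z),&z\le0.\end{cases}
$$
*A half-space attains the minimum.*

The proof, in Appendix A2, reduces the problem to the plane by symmetrization and then replaces a concave boundary by a secant.

Since $G_0=\Phi$, no convex event with $P_0(\mathcal K)\ge1/2$ loses probability under ReFM. Theorem 1 also quantifies the gain, which peakedness does not do even for symmetric sets. For example, if $\pi_{\min}^2=0.5$, the guaranteed probability of a convex event with $P_0(\mathcal K)=0.8$ approaches $\Phi\{\sqrt2\,\Phi^{-1}(0.8)\}\approx0.88$ as $a\to0$.

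## 4. Rerandomization with weights or tiers

### 4.1. Review of Gaussian correlation inequalities

In the space of $(\varepsilon,D)$, let $C=\{T\in\mathcal K\}$ and $A=\{D\in\mathcal A\}$. Then $P_{\mathcal A}(\mathcal K)\ge P_0(\mathcal K)$ reads
$$
\gamma(A\cap C)\ge\gamma(A)\gamma(C). \tag{4.1}
$$
For symmetric convex sets, (4.1) was proved by Khatri (1967) and Šidák (1967) when $A$ is a slab, by Hargé (1999) when $A$ is an ellipsoid, and by Royen (2014) in general.

The main extensions to asymmetric sets impose a centering condition. Szarek and Werner (1999) treated a convex set and a slab with aligned Gaussian barycenters. Nakamura and Tsuji (2025) treated two convex sets with Gaussian barycenters at the origin. Selection events are generally not centered.

Two further cases are close to ours. If $A$ is a centered ball in the whole space, it suffices that $C$ is convex and contains the origin (Lim and Luo, 2012). Our $A$ leaves $\varepsilon$ unrestricted, and Section 5 shows that containing the origin is then insufficient. Also, Ehrhard's inequality implies that central sections of a convex body with $\gamma(C)\ge1/2$ have Gaussian measure at least $\gamma(C)$ (Dadush, Garg, Lovett and Nikolov, 2019). This corresponds to exact balance, the limit of zero thresholds.

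### 4.2. Quadratic forms and two tiers

**Theorem 2.** *Let $A\subset\mathbb R^d$ be either*

*(i) $\{v:v'\Lambda v\le a\}$, with $\Lambda$ positive semidefinite and $a>0$, or*

*(ii) $\{v:\|v[1]\|^2\le a_1,\ \|v[2]\|^2\le a_2\}$, with $a_1,a_2>0$ and two disjoint blocks of coordinates that need not exhaust $v$.*

*Then (4.1) holds for every convex set $C$ with $\gamma(C)\ge1/2$.*

To our knowledge, both cases are new. The proof, in Appendix A3, takes a least favorable $C$ and perturbs it in two ways. Rotating it yields a centering identity on its boundary. Given this identity, Gaussian smoothing would make it strictly less favorable unless it is a half-space.

**Corollary 1.** *Assume Condition 1, and use a quadratic-form criterion or a criterion with two tiers.*

*(a) If convex sets $\mathcal K_n$ satisfy $P\{\sqrt n(\hat\tau-\tau)\in\mathcal K_n\}\to p\ge1/2$ under the CRFE, then the lower limit of this probability under rerandomization is at least $p$. This applies to correct selection, correct ranking and correct signs.*

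*(b) For every convex $\ell:\mathbb R^F\to\mathbb R$, the median and all higher quantiles of $\ell$ are no larger under $P_{\mathcal A}$ than under $P_0$.*

Corollary 1 allows unequal group sizes and nonadditive effects. It covers the design in LDR's education example, which places main effects in one tier and the interaction in another. Part (b) covers one-sided statistics such as the largest standardized estimation error.

### 4.3. General symmetric convex criteria

**Theorem 3.** *Under Condition 1, let $\mathcal A$ be any criterion as in Section 2.2. If $\mathcal K$ is convex and $P_0(\mathcal K)=\Phi(z)=1-\alpha$ with $z>0$, then*
$$
P_{\mathcal A}(\mathcal K)\ \ge\ \inf_{t\ge0}e^{t^2/2}\,\Phi(z-t).
$$
*As $\alpha\to0$, the right side is at least $1-\alpha-O\{\alpha^2\log(1/\alpha)\}$, with a universal constant.*

The proof, in Appendix A4, combines the self-convolution idea of Nakamura and Tsuji (2025) with exponential tilting. For $P_0(\mathcal K)=0.90$, $0.95$ and $0.99$, the bound is about $0.875$, $0.943$ and $0.9896$. Peakedness applied to $\mathcal K\cap(-\mathcal K)$ gives $0.80$, $0.90$ and $0.98$.

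## 5. A selection example

Take $K\ge2$, equal group sizes and one covariate. Let $(x_i,e_i)$ take each value in $\{-1,1\}^2$ for a quarter of the units, where $e_i$ is unobserved. For $\beta,\delta>0$, set
$$
Y_i(1)=\frac{\delta}{\sqrt n}+\beta x_i-\frac{e_i}{Q-1},\qquad Y_i(q)=e_i\quad(q\ge2). \tag{5.1}
$$
Combination 1 is the unique best. Let $s_0$ and $s_a$ be the limiting probabilities of selecting it under the CRFE and under ReFM with threshold $a$.

**Theorem 4.** *The populations (5.1) satisfy Condition 1. Fix $K\ge2$ and $p\in(0,1/2)$.*

*(a) For every $a>0$, there are $\beta,\delta>0$ with $s_a<s_0=p$.*

*(b) For every $\epsilon>0$, there are $\beta,\delta,a_0>0$ with $s_0=p$ and $s_a<\epsilon$ for all $0<a\le a_0$.*

The proof is in Appendix A5. Under exact balance, the error of the best combination equals the average error of its competitors, so a small advantage almost never lets it win. Under the CRFE with large $\beta$, a favorable imbalance lets it win about half of the time.

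Thus $1/2$ is the smallest valid constant in Theorem 2(i), and hence in Corollary 1. The change at $1/2$ is abrupt. From $1/2$ upward, no choice of $a$ reduces the limiting probability of correct selection. Below $1/2$, no positive lower bound holds uniformly in $a$ and the population.

## 6. Extensions

We have not determined whether Theorem 2 holds for three or more tiers. For these criteria, Theorem 3 is the best bound that we prove, and we do not claim that it is sharp. The obstacle is Lemma A5 below, which is a planar statement. We conjecture that (4.1) holds for every symmetric convex $A$ and every convex $C$ with $\gamma(C)\ge1/2$.

Our results compare sampling distributions. They do not address asymmetric confidence sets calibrated by LDR's estimated rerandomization distribution, which would require a different comparison.

---

# Supplementary Material

Appendix A1 collects lemmas on Gaussian measure. Appendices A2–A5 prove Theorems 1–4 in order, with Corollary 1 in Appendix A3.

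For a function $f$, we write $Ef=\int f\,d\gamma$. Convex sets have null boundaries, so we pass to closures freely.

## A1. Lemmas for Gaussian measure

### A1.1. Known inequalities

**Lemma A1.**

*(a) (Ehrhard, 1983.) For convex $C_0,C_1$ of positive measure and $0<t<1$,*
$$\Phi^{-1}\gamma\{(1-t)C_0+tC_1\}\ge(1-t)\Phi^{-1}\gamma(C_0)+t\,\Phi^{-1}\gamma(C_1).$$

*(b) (Kuelbs and Li, 1998.) If $0<\gamma(C)<1$, then $v\mapsto\Phi^{-1}\gamma(C+v)$ is 1-Lipschitz.*

*(c) (Ehrhard, 1983; Borell, 1975.) If $\psi:\mathbb R^m\to\mathbb R$ is concave and $\kappa$-Lipschitz, its law under $\gamma$ is that of $\psi^*(N)$ for a nondecreasing, concave, $\kappa$-Lipschitz function $\psi^*$.*

*(d) (Royen, 2014.) If $f,g\ge0$ are bounded and even, with convex superlevel sets, then $E(fg)\ge Ef\,Eg$.*

In (c), $\psi^*$ is the increasing rearrangement. Its concavity is (a) applied to superlevel sets, and its Lipschitz bound is Gaussian isoperimetry. Part (d) follows from the version for sets by integrating over levels.

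We use two consequences. First, let $C\subset\mathbb R^k\times\mathbb R^m$ be convex, with sections $C_y\subset\mathbb R^k$. By (a),
$$
\{(x,y)\in\mathbb R\times\mathbb R^m:\ x<\Phi^{-1}\gamma(C_y)\}
$$
is convex and has the same section measures. We call this operation *collapsing* the first block.

Second, let $H$ be a half-space containing the origin. Then $1_H+1_{-H}=1+1_{H\cap(-H)}$, so for $g$ as in (d),
$$
E(g1_H)\ge\gamma(H)\,Eg. \tag{A1}
$$

### A1.2. Symmetrization and balls

For $0<p<1$, let $\mathscr C_p$ be the class of closed convex sets of Gaussian measure $p$ in the space at hand. It is compact in $L^1(\gamma)$, by Blaschke's selection theorem on an increasing sequence of balls. The vector $\mu(C)=\int_Cv\,d\gamma(v)$ is continuous on $\mathscr C_p$, and $\|\mu(C)\|\le1$.

For a unit vector $e$, Ehrhard's symmetrization $S_eC$ replaces each line section of $C$ parallel to $e$ by the half-line in direction $e$ with the same one-dimensional Gaussian measure. It maps $\mathscr C_p$ to itself by Lemma A1(a).

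**Lemma A2.** *Let $C\in\mathscr C_p$.*

*(a) If every section of $A$ parallel to $e$ is an interval symmetric about $e^\perp$, possibly empty or the whole line, then $\gamma(A\cap S_eC)\le\gamma(A\cap C)$.*

*(b) If $e'\mu(C)\ge0$, then either $\|\mu(S_eC)\|>\|\mu(C)\|$, or $C+te\subset C$ for all $t\ge0$.*

*Proof.* (a) An interval $I$ either contains $J=[-r,r]$ or misses one of its two tails. Hence
$$
\gamma(I\cap J)\ge\min\big[\gamma(J),\{\gamma(I)-\Phi(-r)\}_+\big],
$$
with equality for half-lines. Integrate over the sections.

(b) Symmetrization preserves the components of $\mu$ orthogonal to $e$. Among sets of given measure on a line, the upper half-line uniquely maximizes the first moment. Thus $e'\mu$ strictly increases unless $S_eC=C$ almost everywhere, in which case the two closed convex sets coincide. ∎

**Lemma A3.** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$ conditioned on $\|\zeta\|^2\le a$, with first coordinate $\eta$. For every convex $C$,*
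$$P(\zeta\in C)\ge P\{\eta\le\Phi^{-1}\gamma(C)\}.$$

*Proof.* We may assume $0<p=\gamma(C)<1$. Among the minimizers of $P(\zeta\in C)$ over $\mathscr C_p$, choose one with the largest $\|\mu(C)\|$. A centered ball satisfies Lemma A2(a) in every direction. So Lemma A2(b) gives $C+v\subset C$ whenever $v'\mu(C)\ge0$. Since $C\ne\mathbb R^m$, it is a half-space, and half-spaces give equality. ∎

## A2. The lower bound under ReFM

The density of $\eta$ is $w\varphi$, where $w(y)=P(\chi^2_{m-1}\le a-y^2)/P(\chi^2_m\le a)$ is even and nonincreasing in $|y|$.

**Lemma A4.** *Let $h:\mathbb R\to\mathbb R$ be concave, with all chord slopes in a compact interval $I$, and let $E\Phi\{h(N)\}=\Phi(z)$. Then $E\Phi\{h(\eta)\}\ge G_\rho(z)$, where $\rho=|s|/\sqrt{1+s^2}$ for some $s\in I$.*

*Proof.* For affine $h$ of slope $s$, equality holds. Otherwise, let $l_r$ be the secant through the points of the graph at $\pm r$.

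As $r\to0$, $l_r$ tends to a supporting line, so $E\Phi\{l_r(N)\}>\Phi(z)$ for small $r$. The even concave function $l_r(0)=\{h(r)+h(-r)\}/2$ is nonconstant, so it tends to $-\infty$ as $r\to\infty$. The slopes are bounded, and hence $E\Phi\{l_r(N)\}\to0$. Choose $r$ with $E\Phi\{l_r(N)\}=\Phi(z)$.

Now $h\ge l_r$ on $[-r,r]$ and $h\le l_r$ outside it. Therefore $\{\Phi(h)-\Phi(l_r)\}\{w-w(r)\}\ge0$. Integrating against $\gamma$ gives $E\Phi\{h(\eta)\}\ge E\Phi\{l_r(\eta)\}$, and the affine case applies to $l_r$. ∎

*Proof of Theorem 1.* By Corollary 3 of LDR, after an invertible linear map we may take
$$
T=(I-\Pi^2)^{1/2}\varepsilon+(\Pi,0)D,\qquad \Pi=\operatorname{diag}(\pi_1,\dots,\pi_F),
$$
with $\zeta$ in place of $D$ under ReFM. The half-space $\{t_k\le z\}$ has probabilities $\Phi(z)$ and $G_{\pi_k}(z)$. This proves attainment.

For the lower bound, fix $\mathcal K$ in these coordinates. Its probability under the CRFE does not depend on $\Pi$, and its probability under ReFM is continuous in $\Pi$. So we may assume $0<\pi_{\min}\le\pi_{\max}<1$.

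First, let $z\le0$, and put $\psi(d)=\Phi^{-1}P(T\in\mathcal K\mid D=d)$. The sections in $\varepsilon$ are translates of one convex set. By Lemma A1(a,b), $\psi$ is concave and $\kappa$-Lipschitz with $\kappa=\pi_{\max}/\sqrt{1-\pi_{\max}^2}$. Lemma A3, applied to its superlevel sets, shows that $\psi(\zeta)$ is stochastically at least $\psi^*(\eta)$. Thus
$$
P_{\mathcal A}(\mathcal K)\ge E\Phi\{\psi^*(\eta)\},\qquad \Phi(z)=E\Phi\{\psi^*(N)\}.
$$
Lemma A4 gives $P_{\mathcal A}(\mathcal K)\ge G_\rho(z)$ for some $\rho\le\pi_{\max}$. This is at least $G_{\pi_{\max}}(z)$.

Second, let $z\ge0$, and instead put $\psi(v)=\Phi^{-1}P(T\in\mathcal K\mid\varepsilon=v)$. This is concave and $\kappa$-Lipschitz with $\kappa=\sqrt{1-\pi_{\min}^2}/\pi_{\min}$. Applying Lemma A3 to the sections in $D$ gives
$$
P_{\mathcal A}(\mathcal K)\ge P\{\eta\le\psi^*(N)\},\qquad \Phi(z)=P\{D_1\le\psi^*(N)\}.
$$
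For $\delta>0$, let $h_\delta$ be minus the inverse function of $t\mapsto\psi^*(t)+\delta t$. It is concave, with slopes in $[-1/\delta,-1/(\kappa+\delta)]$. As $\delta\to0$, the quantities $E\Phi\{h_\delta(\eta)\}$ and $E\Phi\{h_\delta(N)\}$ converge to the two right sides above. Apply Lemma A4 and pass to a subsequential limit. We obtain $P_{\mathcal A}(\mathcal K)\ge G_\rho(z)$ for some $\rho\ge(1+\kappa^2)^{-1/2}=\pi_{\min}$. This is at least $G_{\pi_{\min}}(z)$. ∎

## A3. The correlation inequality

It suffices to treat $p=\gamma(C)\in(1/2,1)$. The case $p=1/2$ follows by enlarging $C$ slightly and taking a limit. Every $C\in\mathscr C_p$ contains the centered ball of radius $\Phi^{-1}(p)>0$, because each supporting half-space has measure at least $p$.

### A3.1. Gaussian smoothing

We work with points $(x,y)\in\mathbb R\times\mathbb R^m$ and weights $g$ that depend only on $y$. If $C\in\mathscr C_p$ is closed under decreasing $x$, then $C=\{x\le\psi(y)\}$ for an extended-valued concave $\psi$. Let $\Omega$ be the interior of $\{\psi>-\infty\}$, so that $0\in\Omega$. Either $\psi=+\infty$ on $\Omega$, which we call the *cylinder case*, or $\psi$ is finite on $\Omega$.

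Put $u=\Phi(\psi)$. For $W=\operatorname{diag}(\omega_1,\dots,\omega_m)$ with positive entries, define the Ornstein–Uhlenbeck smoothing
$$
u_t(y)=\int u\{e^{-tW}y+(I-e^{-2tW})^{1/2}\xi\}\,d\gamma(\xi),\qquad
\psi_t=\Phi^{-1}(u_t),\qquad C_t=\{x\le\psi_t(y)\}.
$$
This semigroup is self-adjoint in $L^2(\gamma)$, preserves means, and has generator $\mathcal L=\sum_j\omega_j(\partial_j^2-y_j\partial_j)$.

For $t>0$, $u_t$ is smooth with bounded derivatives and values in $(0,1)$. It is the section measure at $y$ of a convex set in $(x,\xi,y)$, whose sections are translates of one another. By Lemma A1(a,b), $\psi_t$ is concave and Lipschitz. In particular, $C_t\in\mathscr C_p$.

### A3.2. Quadratic forms

Adapting the semigroup to the ellipsoid is an idea from Hargé (1999). The rotation step below takes the place of the symmetry of $C$.

*Proof of Theorem 2(i).* Add a dummy coordinate and collapse it together with the kernel of $\Lambda$. We may then assume $A=\{y'\Lambda y\le a\}\subset\mathbb R\times\mathbb R^m$, with $\Lambda$ diagonal and positive definite.

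By approximation with logistic functions, it suffices to prove $E(g1_C)\ge pEg$ for $g(y)=w(y'\Lambda y)$, where $w>0$ is smooth, $w'<0$, and $w,w',w''$ are bounded. Let $C$ minimize $E(g1_C)$ over $\mathscr C_p$. Symmetrizing in $x$ does not change the objective, so we may take $C=\{x\le\psi(y)\}$. By (A1), it suffices to show that $C$ is a half-space.

Let $\nu=(\nu_x,\nu_y)$ be the outer unit normal, defined almost everywhere on $\partial C$, so $\nu_x\ge0$. Define the positive boundary measure
$$
d\sigma=-w'(y'\Lambda y)\,\varphi(x,y)\,dS .
$$
The area of a convex boundary inside a ball grows polynomially in the radius. This justifies the uses of the divergence theorem below.

First, rotations in the $(x,y_j)$ plane preserve $\mathscr C_p$. Differentiating at angle zero gives $E(1_C\,x\,\partial_jg)=0$. Since $x\varphi=-\partial_x\varphi$, the divergence theorem yields
$$
\int\nu_x\,y\,d\sigma=0. \tag{A2}
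$$

Second, smooth with $W=\Lambda^{-1}$. Minimality and self-adjointness give $E(1_C\mathcal Lg)\ge0$. Since $\varphi\mathcal Lg=\operatorname{div}_y(2w'\varphi\,y)$, we get
$$
\int\nu_y'y\,d\sigma\le0. \tag{A3}
$$

At a boundary point with $\nu_x=0$, we have $\nu_y'y>0$, because the origin is interior to $C$. Hence (A3) excludes the cylinder case. So $\psi$ has a supergradient $c$ at $0$. As $(\psi(0),0)\in C$, almost every boundary point satisfies
$$
\nu_y'y+\nu_xc'y\ \ge\ \nu_x\{\psi(0)+c'y-x\}\ \ge\ 0 .
$$
By (A2) and (A3), the left side has nonpositive integral, so it vanishes almost everywhere. It follows that $\nu_x>0$ and $x=\psi(0)+c'y$ almost everywhere on $\partial C$. Thus $C$ is a half-space. ∎

### A3.3. Two tiers

We need two planar lemmas. Let $R=[-r_1,r_1]\times[-r_2,r_2]$ with $r_1,r_2>0$. Call a set *decreasing* if it is closed under decreasing any coordinate.

**Lemma A5.** *Let $f$ be convex and differentiable on $\mathbb R^2$. Let $y^{j,\pm}$ be any point on the side $y_j=\pm r_j$ of $R$. Then*
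$$
\sum_{j=1}^2r_j\{\partial_jf(y^{j,+})-\partial_jf(y^{j,-})\}\ge0 .
$$

*Proof.* Rescale so that $r_1=r_2=1$. By continuity, assume that none of the four points is a corner. They are then the vertices of a convex quadrilateral. At each vertex, the inward normal of $R$ points into the quadrilateral. We must show that the four derivatives of $f$ along these normals have nonpositive sum.

Let $\tilde f$ be the largest convex function on the quadrilateral that agrees with $f$ at the vertices. Since $f\le\tilde f$ with equality at the vertices, it suffices to treat $\tilde f$. This function is affine on each side of one diagonal. Affine functions contribute zero to the sum. So, after possibly exchanging the coordinates, it suffices to treat $(y_1-\kappa y_2-s)_+$, whose crease joins the top and bottom points. Here $|\kappa|\le1$.

Its inward derivatives at the right, left, top and bottom points are $-1$, $0$, $\kappa_+$ and $(-\kappa)_+$. Their sum is $|\kappa|-1\le0$. ∎

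**Lemma A6.** *If $C\subset\mathbb R^2$ is closed, convex and decreasing, with $\gamma(C)>1/2$, then $\gamma(C\mid R)\ge\gamma(C)$.*

*Proof.* Assume $R\not\subset C$. Follow the two boundary paths of $R$ from its lower left to its upper right corner. Let $p_1,p_2$ be their last points in $C$. The origin is interior to $C$, and the upper right corner is outside $C$. So $p_1$ and $p_2$ do not share a side, and their midpoint is interior to $R$.

Let $H$ be the half-plane bounded by the line $p_1p_2$ that contains the lower left corner. All vertices of $H\cap R$ lie in $C$, so $H\cap R\subset C$. Also $C\setminus R\subset H$. Otherwise, a segment in $C$ from the midpoint of $p_1p_2$ would cross $\partial R$ outside $H$, where $\partial R$ has no points of $C$. Therefore
$$
\gamma(C\mid R)\ge\gamma(H\mid R),\qquad \gamma(C\mid R^c)\le\gamma(H\mid R^c).
$$
If $0\in H$, then (A1) gives $\gamma(H\mid R)\ge\gamma(H\mid R^c)$, and the claim follows. If $0\notin H$, then $\gamma(H\mid R^c)\le1/2<\gamma(C)$ by symmetry of $R$, and the claim again follows. ∎

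The next proof uses a barycenter penalty, a device from Barchiesi, Brancolini and Julin (2017). Its last step is a semigroup calculation in the manner of Bakry and Ledoux (1996).

*Proof of Theorem 2(ii).* **Reduction to a rectangle.** Collapse the free coordinates, together with a dummy coordinate, and then each of the two blocks. This preserves convexity and $\gamma(C)$. By Lemma A3, the original $\gamma(C\mid A)$ is at least the probability that $(N,\eta_1,\eta_2)$ lies in the collapsed set. Here $\eta_1,\eta_2$ are the first coordinates of the two truncated blocks, and the three variables are independent.

The density of each $\eta_j$ relative to $\gamma$ is a positive mixture of indicators of bounded symmetric intervals. It therefore suffices to prove
$$
E(g1_C)\ge pEg,\qquad g(y)=1_R(y), \tag{A4}
$$
for $C\in\mathscr C_p$ in $\mathbb R\times\mathbb R^2$.

Fix $\epsilon>0$, and let $C$ minimize
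$$
J(C)=E(g1_C)-\epsilon\|\mu(C)\|^2
$$
over $\mathscr C_p$. If (A4) holds for this minimizer, then every $C'\in\mathscr C_p$ has $E(g1_{C'})\ge J(C)\ge pEg-\epsilon$. Letting $\epsilon\to0$ then finishes the proof.

Reflect the coordinates so that all components of $\mu(C)$ are nonpositive. By Lemma A2, $C$ is decreasing. Thus $C=\{x\le\psi(y)\}$, with $\psi$ nonincreasing in each coordinate and $\Omega$ decreasing. Lemma A6 handles the cylinder case, and (A1) handles half-spaces. Assume neither holds. We derive a contradiction in three steps.

**Step 1: rotations.** With $\varphi(-\infty)=0$, define
$$
m_j^\pm=\int_{R\cap\{y_j=\pm r_j\}}\varphi\{\psi(y)\}\,\varphi(y)\,dS .
$$
The midpoint of the side $y_j=-r_j$ lies in $\Omega$, so $m_j^->0$. Fix $j$, let $k$ be the other index, and put
$$
h_\pm(\theta)=\gamma\big(C\cap\{|y_k|\le r_k,\ y_j\cos\theta+x\sin\theta\le\pm r_j\}\big).
$$
Rotations preserve $\|\mu\|$, so $\theta=0$ minimizes $h_+-h_-$.

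If the plane $y_j=\pm r_j$ meets the interior of $C$, it meets $\partial C$ in a planar null set. Dominated convergence and $\int_{-\infty}^{\psi}(-x)\varphi(x)\,dx=\varphi(\psi)$ then give $h_\pm'(0)=m_j^\pm$. This always applies to the minus sign.

Suppose that the corner $(y_j,y_k)=(r_j,-r_k)$ is not in $\Omega$. Since $\Omega$ is decreasing, it has no point with $y_j\ge r_j$ and $y_k\ge-r_k$. Hence $h_+(\theta)\le h_+(0)$ for all $\theta$. Together with $h_-'(0)>0$, this contradicts minimality.

So both such corners lie in $\Omega$. Consequently, both closed sides $y_j=-r_j$ lie in $\Omega$, all four planes meet the interior of $C$, and
$$
m_j^+=m_j^-=:m_j>0\qquad(j=1,2).
$$

**Step 2: smoothing does not increase the overlap to first order.** Smooth with $\omega_j=r_j/m_j$. The functions $\psi_t$ remain nonincreasing. Define $m_j^\pm(t)$ using $\psi_t$. Let $s_j^\pm(t)\ge0$ be the average of $-\partial_j\psi_t$ over the corresponding side, with weight proportional to $\varphi(\psi_t)\varphi(y)$. Integration by parts gives
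$$
\frac d{dt}E(gu_t)=-\sum_j\frac{r_j}{m_j}\{m_j^+(t)s_j^+(t)-m_j^-(t)s_j^-(t)\}.
$$
Averaging Lemma A5 for $-\psi_t$ over the four sides gives $\sum_jr_js_j^+(t)\ge\sum_jr_js_j^-(t)$.

As $t\to0$, $u_t\to u$ off $\partial\Omega$. Each side lies on a line that meets $\Omega$, so it contains at most two points of $\partial\Omega$. Hence
$$\delta_t=\max_{j,\pm}|m_j^\pm(t)/m_j-1|\to0.$$
The concave functions $\psi_t$ converge to a finite limit on $\Omega$. Their gradients are therefore uniformly bounded, for small $t$, on the compact sides $y_j=-r_j$. It follows that
$$
\frac d{dt}E(gu_t)\le2\delta_t\sum_jr_js_j^-(t)\to0. \tag{A5}
$$

**Step 3: smoothing strictly increases $\|\mu\|$.** Write $\mu(C_t)=(-M_t,v_t)$, where
$$
M_t=E\varphi(\psi_t),\qquad v_t=E(yu_t)=E\{\varphi(\psi_t)\nabla\psi_t\}=e^{-tW}v_0 .
$$
Here $M_t\to M_0>0$. For $t>0$, $\psi_t$ is Lipschitz, and integration by parts gives
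$$
M_t'=-E(\psi_t\mathcal Lu_t)=\sum_j\omega_jE\{\varphi(\psi_t)(\partial_j\psi_t)^2\}.
$$
Set $c_t=v_t/M_t$, which tends to $c_0=v_0/M_0$. By the Cauchy–Schwarz inequality,
$$
\frac12\frac d{dt}\|\mu(C_t)\|^2
=M_t\sum_j\omega_jE\{\varphi(\psi_t)(\partial_j\psi_t-c_{tj})^2\}
\ge\min_j\omega_j\,\big(E\|\nabla u_t-c_t\varphi(\psi_t)\|\big)^2 .
$$

Suppose that the right side tends to zero along a sequence $t\to0$. Then $\nabla u=c_0\varphi(\psi)$ in the sense of distributions. So $u$ has a Lipschitz version, and $\psi$ is affine on $\Omega$. Since $u=0$ off the closure of $\Omega$, continuity forces $\Omega=\mathbb R^2$. This makes $C$ a half-space, which we excluded.

Hence the derivative of $\|\mu(C_t)\|^2$ is bounded away from zero for small $t>0$. By (A5), $J(C_t)$ has negative derivative there. It is continuous at $t=0$, so $J(C_t)<J(C)$, a contradiction. ∎

*Proof of Corollary 1.* By (2.1) and Theorem 2, $P_{\mathcal A}(\mathcal K)\ge P_0(\mathcal K)$ for convex $\mathcal K$ with $P_0(\mathcal K)\ge1/2$. Applying this to sublevel sets of $\ell$ gives (b).

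For (a), uniform convergence over convex sets gives $P_0(\mathcal K_n)\to p$. Whenever $P_0(\mathcal K_n)<1/2$, enlarge $\mathcal K_n$ to a convex set of probability $1/2$. This changes $P_0$ by $o(1)$. It also changes $P_{\mathcal A}$ by $o(1)$, because $P_{\mathcal A}\le P_0/\gamma(\mathcal A)$. Now apply the inequality, and then uniform convergence under rerandomization. ∎

## A4. The lower bound for general criteria

*Proof of Theorem 3.* Take $A$ and $C$ as in Section 4.1. For bounded log-concave $f$, define
$$
(\mathcal Rf)(v)=\int f\Big(\frac{v+\xi}{\sqrt2}\Big)f\Big(\frac{v-\xi}{\sqrt2}\Big)\,d\gamma(\xi).
$$
This function is log-concave by Prékopa's theorem, and $E\mathcal Rf=(Ef)^2$. The integrand is even and log-concave in $\xi$, whether or not $f$ is even. So Lemma A1(d) gives $\mathcal R(fg)\ge\mathcal Rf\,\mathcal Rg$, and hence $\{E(fg)\}^2\ge E(\mathcal Rf\,\mathcal Rg)$.

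Iterate this $k$ times from $f=1_C$ and $g=1_A$, and put $r=2^k$. Let $f_r$ and $g_r$ be the densities of $r^{-1/2}$ times a sum of $r$ independent draws from $\gamma(\cdot\mid C)$ and $\gamma(\cdot\mid A)$, respectively. Then $\varphi\,\mathcal R^k1_C=\gamma(C)^rf_r$, and likewise for $A$. Therefore
$$
\left\{\frac{\gamma(A\cap C)}{\gamma(A)\gamma(C)}\right\}^r\ \ge\ \int\frac{f_rg_r}{\varphi}\ \ge\ c\int_{\|v\|\le1}f_r(v)\,dv \tag{A6}
$$
for large $r$ and some $c>0$ independent of $r$. The last step uses the local central limit theorem: $\gamma(\cdot\mid A)$ has mean zero, finite nonsingular covariance and a bounded density, so $g_r$ converges uniformly to a centered Gaussian density.

The origin is interior to $C$, so $M(\theta)=\int e^{\theta'v}d\gamma(v\mid C)$ attains its minimum at some $\theta_*$. The exponential tilt at $\theta_*$ has mean zero. Changing to this tilted law and applying the central limit theorem gives
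$$
\int_{\|v\|\le1}f_r(v)\,dv\ge c'M(\theta_*)^r e^{-\sqrt r\|\theta_*\|}
$$
for some $c'>0$ and large $r$. Take $r$th roots in (A6) and let $k\to\infty$. With Lemma A1(b), we obtain
$$
\gamma(C\mid A)\ge\gamma(C)M(\theta_*)=e^{\|\theta_*\|^2/2}\gamma(C-\theta_*)\ge e^{\|\theta_*\|^2/2}\Phi(z-\|\theta_*\|).
$$

For the expansion, let $l(t)=t^2/2+\log\Phi(z-t)$. Then $l''(t)=\operatorname{Var}(N\mid N\le z-t)$. This is positive everywhere, and it is at least a universal constant $\kappa_0>0$ on $[0,z]$. For $z\ge1$, $l'(z)=z-\sqrt{2/\pi}>0$, so the minimum over $t\ge0$ lies in $[0,z]$. Hence
$$
\inf_{t\ge0}l(t)\ge\log(1-\alpha)-\frac{\varphi(z)^2}{2\kappa_0\Phi(z)^2}.
$$
Finally, $\varphi(z)^2=O\{\alpha^2\log(1/\alpha)\}$. ∎

## A5. The selection example

*Proof of Theorem 4.* Parts 1–3 of Condition 1 are immediate. The variables $x$ and $e$ are uncorrelated. By the central limit theorem behind (2.1), their vectors of group means, multiplied by $\sqrt n$, converge under the CRFE to independent $\mathcal N(0,QI-\mathbf 1\mathbf 1')$ vectors $X$ and $U$. Under ReFM, $U$ keeps this law and remains independent of $X$, while $X_1\sim\sqrt{Q-1}\,\eta$.

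A contrast of the estimated outcome means with zero limiting variance must give zero weight to group 1, because $\beta>0$. It is then zero, because $(U_2,\dots,U_Q)$ has nonsingular covariance. This proves part 4.

Since $\sum_qU_q=0$, the quantity $-U_1/(Q-1)$ is the average of $U_2,\dots,U_Q$. Thus the limiting selection event is $\delta+\beta X_1>\Delta$, where
$$
\Delta=\max_{q\ge2}U_q-\frac1{Q-1}\sum_{q\ge2}U_q>0\quad\text{almost surely}.
$$
Under either design, its probability is continuous in $(\beta,\delta)\in(0,\infty)\times[0,\infty)$. At $\delta=0$,
$$
s_0=\tfrac12P\big(\beta\sqrt{Q-1}\,|N|>\Delta\big),\qquad
s_a=\tfrac12P\big(\beta\sqrt{Q-1}\,|\eta|>\Delta\big).
$$
The first expression increases strictly from $0$ to $1/2$ with $\beta$, so it equals $p$ at a unique $\beta_0$. By the intermediate value theorem, for small $\delta>0$ we can choose $\beta_\delta\to\beta_0$ with $s_0=p$.

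The density ratio $w$ of Appendix A2 is nonincreasing in $|y|$ and eventually zero. Hence $P(|\eta|>t)<P(|N|>t)$ for all $t>0$. So $s_a<p$ at $(\beta_0,0)$, and continuity proves (a).

Since $|\eta|\le\sqrt a$,
$$
s_a\le P\big\{\Delta<\delta+\beta_\delta\sqrt{(Q-1)a}\big\}.
$$
The right side tends to zero as $\delta$ and $a$ tend to zero, which proves (b). ∎
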